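# A Short Proof of the Picard Iteration Theorem for Right Quasi-Bregman Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an admissible and totally convex function on a reflexive Banach space, and let $T$ be a strictly right quasi-Bregman nonexpansive self-map of a closed convex subset of $\operatorname{int}\operatorname{dom} f$ which has an asymptotic fixed point. Martín-Márquez, Reich and Sabach proved that the orbits of $T$ are bounded, and that they converge weakly if $T$ is asymptotically regular. We prove this directly from the definitions, using one convexity inequality and one comparison of signs. When $f$ is totally convex on bounded sets, the argument also applies to compositions and convex combinations of finitely many strictly right Bregman strongly nonexpansive self-maps with a common asymptotic fixed point. It requires no closure theorem for this class, and no boundedness or uniform continuity of $f$.

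**2010 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 52A41.

**Key words and phrases.** Asymptotic fixed point, Bregman distance, Bregman strongly nonexpansive operator, Picard iteration, reflexive Banach space, totally convex function.

## 1 Introduction

Weak convergence of the iterates of a nonexpansive operator is usually proved by a plan going back to Opial [11] and Browder [5]. One bounds the orbit, locates its weak cluster points, and shows that there is only one of them (see [1] for the history). Strongly nonexpansive operators [6] are well suited to this plan, and Reich [13] introduced their left counterparts for Bregman distances [3]. The right counterparts were studied by Martín-Márquez, Reich and Sabach [8], whose main convergence result is the Picard iteration theorem [8, Theorem 7.5].

The proof in [8] takes the boundedness of orbits from the companion paper [9]. It obtains convergence from a separate result, [8, Proposition 7.2], which passes through the strict convexity of $f$ and the strict monotonicity of $\nabla f$. That proposition is stated for Legendre functions, so its proof has to be inspected before it is applied under the hypotheses of the theorem. The closest later result known to us is due to Ouyang [12, Theorem 3.3]. It concerns essentially strictly convex functions on Hilbert spaces, and rests on a coercivity result [2, Lemma 7.3] and again on the strict monotonicity of $\nabla f$. A third route is to establish the Bregman–Opial property (see [10]) and then compare asymptotic distances as Opial did (see [14, Section 3] for a recent account in the norm setting).

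In this paper we prove [8, Theorem 7.5] in full without any of these auxiliary results. Boundedness comes from convexity along a single segment. For uniqueness, we observe that the difference of the Bregman distances to two cluster points takes the same value at both, while it is nonpositive at one and nonnegative at the other. We keep the plan of Opial and Browder, and the fact that this difference is affine is already used in [8, 12]. Our proof is therefore a simplification within the classical scheme, and its gain lies in the intermediate results it removes.

The saving is larger for compositions and convex combinations. In [8, Remarks 7.8 and 7.9] their convergence is deduced from the closure theorems of [8, Sections 4 and 5], which require $f$ to be bounded and uniformly continuous on bounded sets. We dispense with both that stage and these two assumptions, retaining total convexity on bounded sets.

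Section 2 recalls the definitions, and Section 3 proves the Picard iteration theorem. Section 4, which is not needed for that theorem, treats compositions and convex combinations.

## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space. A *weak cluster point* of a sequence is the weak limit of one of its subsequences. We quote only two results: closed convex sets are weakly closed, and every bounded sequence in $X$ has a weak cluster point [4, Theorems 3.7 and 3.18]. Applying the second to subsequences, we see that a bounded sequence with only one weak cluster point converges weakly to it.

A function $f:X\to(-\infty,+\infty]$ is *admissible* if it is proper, convex, lower semicontinuous and Gâteaux differentiable on $U:=\operatorname{int}\operatorname{dom} f$. Its *Bregman distance* is

$$D_f(y,p):=f(y)-f(p)-\langle\nabla f(p),y-p\rangle,\qquad y\in\operatorname{dom} f,\ p\in U. \tag{1}$$

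Thus $D_f(\cdot,p)$ is convex and nonnegative, and it vanishes at $p$.

**Definition 2.1** (Total convexity; see [7])**.** For $p\in U$ and $t>0$, put

$$\nu_f(p,t):=\inf\{D_f(y,p): y\in\operatorname{dom} f,\ \|y-p\|=t\}.$$

The function $f$ is *totally convex* if all these numbers are positive. It is *totally convex on bounded sets* if $\nu_f(E,t):=\inf_{p\in E}\nu_f(p,t)>0$ for every nonempty bounded $E\subset U$ and every $t>0$.

The second property implies the first. If $f$ is totally convex, then by definition

$$D_f(y,p)=0\quad\Longrightarrow\quad y=p. \tag{2}$$

Let $K\subset U$ and $T:K\to U$. A point $p\in K$ is an *asymptotic fixed point* of $T$ [13] if some sequence $\{y_n\}$ in $K$ satisfies $y_n\rightharpoonup p$ and $\|y_n-Ty_n\|\to0$. The set $\widehat{\operatorname{Fix}}(T)$ of such points contains the fixed point set $\operatorname{Fix}(T)$. A self-map $T$ of $K$ is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for every $x\in K$.

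**Definition 2.2** (Right Bregman operators; see [8])**.** The operator $T$ is *strictly right quasi-Bregman nonexpansive* (strictly R-QBNE) if

$$D_f(Ty,p)\le D_f(y,p)\qquad\text{for all } y\in K,\ p\in\widehat{\operatorname{Fix}}(T). \tag{3}$$

It is *strictly right Bregman strongly nonexpansive* (strictly R-BSNE) if, in addition, for every $p\in\widehat{\operatorname{Fix}}(T)$ and every bounded sequence $\{y_n\}$ in $K$,

$$D_f(y_n,p)-D_f(Ty_n,p)\to0\quad\Longrightarrow\quad D_f(y_n,Ty_n)\to0. \tag{4}$$

## 3 Picard iteration for strictly R-QBNE operators

We begin with the convexity inequality. It is the standard observation behind [7, Proposition 1.2.2].

**Lemma 3.1** (Growth along a segment)**.** *Let $f$ be admissible, $p\in U$, $y\in\operatorname{dom} f$ and $0<t\le\|y-p\|$. Then*

$$\nu_f(p,t)\le\frac{t}{\|y-p\|}\,D_f(y,p).$$

*Proof.* Put $\lambda=t/\|y-p\|\in(0,1]$. The point $z=p+\lambda(y-p)\in\operatorname{dom} f$ is at distance $t$ from $p$. By convexity, $\nu_f(p,t)\le D_f(z,p)\le\lambda D_f(y,p)$. □

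The following is [8, Theorem 7.5].

**Theorem 3.2** (Picard iteration)**.** *Let $f:X\to(-\infty,+\infty]$ be admissible and totally convex, let $K\subset\operatorname{int}\operatorname{dom} f$ be nonempty, closed and convex, and let $T:K\to K$ be strictly R-QBNE with $\widehat{\operatorname{Fix}}(T)\neq\emptyset$. Let $x\in K$.*

(i) *The sequence $\{T^nx\}$ is bounded.*

(ii) *If $T$ is asymptotically regular, then $\{T^nx\}$ converges weakly to a point of $\widehat{\operatorname{Fix}}(T)$.*

*Proof.* Write $x_n=T^nx$ and $F=\widehat{\operatorname{Fix}}(T)$. By (3), for each $p\in F$ the nonnegative sequence $\{D_f(x_n,p)\}$ is nonincreasing, and hence convergent.

(i) Fix $p\in F$. By Lemma 3.1 with $t=1$, for each $n$ either $\|x_n-p\|<1$ or $\|x_n-p\|\le D_f(x,p)/\nu_f(p,1)$.

(ii) Let $u$ and $v$ be weak cluster points of $\{x_n\}$. They lie in $K$, and hence in $F$, because $\|x_n-Tx_n\|\to0$. Therefore the function

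$$h(y):=D_f(y,u)-D_f(y,v),\qquad y\in\operatorname{dom} f,$$

converges along $\{x_n\}$. The term $f(y)$ cancels in this difference, so $h$ is a continuous linear functional plus a constant. It follows that $h(u)=\lim_n h(x_n)=h(v)$. But

$$h(u)=-D_f(u,v)\le0\le D_f(v,u)=h(v).$$

Thus $D_f(u,v)=0$, and $u=v$ by (2). The bounded sequence $\{x_n\}$ has only one weak cluster point, so it converges weakly to this point of $F$. □

**Remark 3.3** (Sequences)**.** The operator served only to provide monotonicity and to place the cluster points in $F$. So, for admissible and totally convex $f$, we have proved the following statement. Let $\emptyset\ne F\subset U$ and $\{x_n\}\subset U$, and let $\{D_f(x_n,p)\}$ be nonincreasing for each $p\in F$. Then $\{x_n\}$ is bounded. If all its weak cluster points lie in $F$, then it converges weakly to a point of $F$. ◇

**Remark 3.4** (The limit is a fixed point)**.** Let $f$ be admissible and totally convex, and let $T$ be strictly R-QBNE. Taking $y=p$ in (3) gives $D_f(Tp,p)=0$, so $Tp=p$ by (2). Hence $\widehat{\operatorname{Fix}}(T)=\operatorname{Fix}(T)$. In particular, the limit in Theorem 3.2(ii) is a fixed point of $T$, and the case $\operatorname{Fix}(T)\neq\widehat{\operatorname{Fix}}(T)$ considered in [8, Remark 7.7] does not arise. ◇

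## 4 Compositions and convex combinations of R-BSNE operators

We now obtain the conclusions of [8, Corollary 7.6 and Remarks 7.8 and 7.9] together. The telescoping and convexity estimates below are familiar from [6, 13, 8]. We need them only along an orbit, where monotonicity does the work of the uniform continuity assumed in [8].

**Proposition 4.1** (Common fixed points)**.** *Let $f:X\to(-\infty,+\infty]$ be admissible and totally convex on bounded sets, and let $K\subset\operatorname{int}\operatorname{dom} f$ be nonempty, closed and convex. Let $T_1,\dots,T_N:K\to K$ be strictly R-BSNE operators with $F:=\bigcap_{i=1}^N\widehat{\operatorname{Fix}}(T_i)\neq\emptyset$. Suppose that either*

(a) *$T=T_N\circ\cdots\circ T_1$, or*

(b) *$T=\sum_{i=1}^Nw_iT_i$, where $w_i>0$ and $\sum_{i=1}^N w_i=1$.*

*Then, for each $x\in K$, the sequence $\{T^nx\}$ converges weakly to a common fixed point of $T_1,\dots,T_N$.*

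*Proof.* Write $x_n=T^nx$. In case (a), put $y_n^1=x_n$, $y_n^{i+1}=T_iy_n^i$ and $w_i=1$. In case (b), put $y_n^i=x_n$ for all $i$. Let $p\in F$ and $g=D_f(\cdot,p)$. Then

$$\sum_{i=1}^Nw_i\left[g(y_n^i)-g(T_iy_n^i)\right]\le g(x_n)-g(x_{n+1}), \tag{5}$$

by telescoping in case (a) and by the convexity of $g$ in case (b). Each bracket is nonnegative by (3). Hence $\{g(x_n)\}$ is nonincreasing and convergent, and each bracket tends to zero.

Fix $i$. Since $g(T_iy_n^i)\le g(y_n^i)\le g(x)$, Lemma 3.1 with $t=1$ shows that $\{y_n^i\}_n$ and $E:=\{T_iy_n^i:n\ge0\}$ are bounded. So (4) gives $D_f(y_n^i,T_iy_n^i)\to0$. By Lemma 3.1 again, for each $t>0$ this Bregman distance is at least $\nu_f(E,t)>0$ whenever $\|y_n^i-T_iy_n^i\|\ge t$. Therefore

$$\|y_n^i-T_iy_n^i\|\to0,\qquad i=1,\dots,N. \tag{6}$$

In both cases it follows that $\|y_n^i-x_n\|\to0$ for every $i$. Thus any weak cluster point of $\{x_n\}$, which necessarily lies in $K$, is a weak cluster point of each $\{y_n^i\}_n$. By (6) it belongs to $F$. Since $p\in F$ was arbitrary in (5), Remark 3.3 shows that $\{x_n\}$ converges weakly to a point of $F$. By Remark 3.4, this point is fixed by every $T_i$. □

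In case (b) the same proof allows operators $T_i:K\to U$, provided that $T(K)\subset K$.

Our last example shows that the closure step of [8] has been bypassed. Under the hypotheses of Proposition 4.1, the composition need not even be strictly R-QBNE.

**Example 4.2** (Convergence without closure)**.** Let $K=X=\ell^2$, with unit vectors $e_k$, and for $y=(\eta_k)_{k\ge1}$ put

$$f(y)=\|y\|^2+\sum_{k\ge1}\eta_k^{2k}.$$

In a neighborhood of any given point, $|\eta_k|\le1/2$ for all $k$ beyond a fixed index. Hence the series and its termwise derivative converge locally uniformly, and $f$ is admissible. Since $D_f(y,p)\ge\|y-p\|^2$, it is totally convex on bounded sets. Note also that $D_f(\cdot,0)=f$.

For $k\ge2$, let

$$a_k=e_1+\left(2+\tfrac2k\right)e_k,\qquad b_k=-e_1+\left(2+\tfrac1k\right)e_k,\qquad c_k=e_1+2e_k.$$

The mean value theorem, applied to $s\mapsto s^{2k}$, gives $f(a_k)-f(b_k)\ge4^k$ and $f(b_k)-f(c_k)\ge4^k$. Define $T_1a_k=b_k$ and $T_2b_k=c_k$, and let each operator vanish at all other points.

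Then $\|y-T_iy\|\ge\min\{2,\|y\|\}$ for all $y$, so $\widehat{\operatorname{Fix}}(T_i)=\{0\}$, and (3) holds. If $f(y_n)-f(T_iy_n)\to0$, then $T_iy_n=0$ for large $n$, whence $D_f(y_n,T_iy_n)=f(y_n)\to0$. Thus $T_1$ and $T_2$ are strictly R-BSNE, and Proposition 4.1 applies to $T=T_2\circ T_1$.

However, $a_k\rightharpoonup e_1$ and $\|a_k-Ta_k\|=2/k\to0$, while $Te_1=0$. So $e_1\in\widehat{\operatorname{Fix}}(T)\setminus\operatorname{Fix}(T)$, and by Remark 3.4 the operator $T$ is not strictly R-QBNE. ◇
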